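# How Truthful Can an Approximately Informed Expert Be Made?

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice hires Bob to forecast a random outcome whose distribution lies in a known closed class $\mathcal P$. Bob holds a signal within Euclidean distance $\epsilon$ of that distribution, judges contracts by their worst case, and must report a member of $\mathcal P$. Babaioff, Blumrosen, Lambert and Reingold gave contracts that screen such an expert from an uninformed one and keep his report within $2\epsilon$ of his signal. They asked how far, and when, he can be made to report the signal itself.

We show that for classes without isolated points, and for contracts that may depend on $\epsilon$, the optimal constant is 1. Under their condition for screening, and for every $c>1$, some screening contract keeps the report within $c\epsilon$. No $c<1$ can be guaranteed, even with any fixed number of independent samples.

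We then give conditions for exact truthfulness. On a convex class of diameter greater than $4\epsilon$, one sample never suffices and two always do. On the closure of a connected open set of dimension at least two, finitely many samples suffice if $\epsilon$ is below the radius of the class, and no number suffices if it is above.

## 1 Introduction

Alice wants to know the distribution $p^*$ of a future outcome, and Bob claims to know it approximately. Both know that $p^*$ lies in a class $\mathcal P$. If Bob is informed, he has a signal $q\in\mathcal P$ within distance $\epsilon$ of $p^*$. He values a contract by its smallest expected payment over the distributions consistent with $q$. Alice would like an uninformed Bob to decline her contract, and an informed Bob to accept it and report $q$.

Olszewski and Sandroni [11] showed that such screening fails when $\mathcal P$ is unrestricted. Babaioff, Blumrosen, Lambert and Reingold [2] showed that it succeeds when the mean $\bar p$ of the common prior is farther than $\epsilon$ from $\mathcal P$. Their contracts need not elicit $q$, because a cautious Bob distorts his report to insure himself. Their Lemma 2 bounds the distortion by $2\epsilon$, and they leave open to what extent and under which conditions it can be removed. This paper addresses both parts of that question.

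**Our Approach.** Bob behaves as if an adversary chose the distribution, and his report is a best reply to that adversary. Signals that lead to the same adversary may therefore be pooled. Our lower bounds force distant signals into one pool. Our contracts steer the adversary so that each pool has a common nearby member of $\mathcal P$, or so that the adversary's choice determines the signal.

### 1.1 The Optimal Constant

The Brier score already improves $2\epsilon$ to $\sqrt2\,\epsilon$, and does no better (Observation 3). The difficulty is that the adversary mixes, and the mixture can fall in a hole of $\mathcal P$ where no report is available. Holes cannot be assumed away, since one-sample screening requires a non-convex class.

Our main construction overcomes this. If $\mathcal P$ has no isolated points and $\bar p$ is farther than $\epsilon$ from $\mathcal P$, then for every $\eta>0$ a one-sample contract screens and has distortion at most $\epsilon+\eta$ (Theorem 5). Alice thus learns $p^*$ to within $2\epsilon+\eta$, in place of the $3\epsilon$ of [2].

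The constant cannot be lowered. For every $k$ and $c<1$, we give a class satisfying the same hypotheses on which no contract using $k$ independent samples has distortion at most $c\epsilon$ (Theorem 4). Unlike in the example of [2], where the signals are meaningless, distinct signals in our class carry distinct information.

### 1.2 Exact Truthfulness

For convex classes we determine the optimal one-sample distortion exactly (Theorem 8). When the diameter exceeds $4\epsilon$, it is at least $\epsilon/2$, and a second sample lowers it to zero (Theorem 9). The contract is explicit. It screens when there is no prior, and also under every prior of sufficiently large variance.

Beyond convexity, let $\mathcal P$ have dimension at least two, and suppose that the $\epsilon$-sphere around every signal meets its relative interior. Then finitely many samples give exact truthfulness and prior-free screening together (Theorem 10). For closures of connected open sets, the two goals consequently have the same accuracy threshold (Corollary 11).

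#### 1.2.1 Examples

- **One sample.** For a binary event with unrestricted probability and small $\epsilon$, the optimal distortion is $\epsilon/2$.
- **Two samples.** On the whole simplex, with any number of outcomes and $\epsilon<\sqrt2/4$, two samples elicit every signal exactly, including signals on the boundary.
- **Two rings.** On two thin rings in the plane, one sample screens. Exact truthfulness is also possible, but the number of samples it needs can be arbitrarily large.

### 1.3 Related Work

Grünwald and Dawid [9] and Chambers [5] showed that a maxmin forecaster facing a proper scoring rule reports a least favorable member of the convex hull of his set of distributions. This gives distortion $\epsilon$ when all mixtures are allowed as reports. Theorem 5 concerns the model of [2], where they are not. We know of no earlier improvement of $2\epsilon$ in that model.

Seidenfeld, Schervish and Kadane [13] proved an impossibility theorem for strictly proper scoring of sets of probabilities. Fröhlich and Williamson [8] trace the failure of strict properness under maxmin preferences to least favorable distributions, and Theorem 8 uses the same mechanism. Singh, Chau and Muandet [14] recover strict properness by randomizing the rule by which the forecaster aggregates his beliefs. Our Bob keeps his maxmin preferences. Barreras and Riascos [3] screen experts by comparing them with one another.

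Repeated samples were used for screening in [2]. They were used for elicitation by Frongillo, Chen and Kash [7] and by Casalaina-Martin, Frongillo, Morgan and Waggoner [4], whose two-sample estimate of a squared norm appears in Theorem 9. We also use Savage's construction of scores from tangents to a convex function [12], Huber's function [10], the radical hyperplane of two spheres (see [1]), and the linear dependence argument behind Radon's theorem.

**Organization.** Section 2 gives the model. Section 3 determines the optimal constant, and Section 4 treats exact truthfulness.

## 2 Model and Preliminaries

Let $\Omega$ be a finite set of outcomes, let $\mathcal P\subseteq\Delta(\Omega)$ be nonempty and closed, and fix $\epsilon>0$. We write $|\cdot|$ for the Euclidean norm, and $B(q)$ and $B^\circ(q)$ for the closed and open balls of radius $\epsilon$ around $q$. An informed expert with signal $q\in\mathcal P$ knows that the true distribution lies in
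$$C_q=\mathcal P\cap B(q).$$

**Contracts and Payoffs.** A *$k$-sample contract* is a measurable function $\Pi:\mathcal P\times\Omega^k\to\mathbb R$ of a report and $k$ independent samples. The case $k=1$ is the model of [2]. The expected payment $\Pi(z,p)$ for report $z$ is a polynomial in $p$ of degree at most $k$, and every such polynomial can be implemented.

A *randomized report* $\xi$ is a distribution on $\mathcal P$ under which the payments are integrable. For a nonempty closed $C\subseteq\mathcal P$, put
$$V(C)=\sup_\xi\ \min_{p\in C}\Pi(\xi,p).$$
We call $\xi$ *optimal for $q$* if it attains $V(C_q)$.

**Definition 1.** *A contract is $r$-proper if every signal $q$ has an optimal randomized report, and every such report lies within distance $r$ of $q$ with probability one. It is strictly proper if it is $0$-proper.*

*A contract screens without a prior if $\inf_qV(C_q)>0\ge V(\mathcal P)$. It screens under a prior $\mathsf P$ if $\inf_qV(C_q)>0$ and $\int\Pi(z,p)\,d\mathsf P(p)\le0$ for all $z$.*

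Declining pays zero, so an informed expert never declines a screening contract. Scaling and shifting the payments gives any acceptance threshold and any nonnegative rejection threshold in the sense of [2].

**Least Favorable Mixtures.** The following lemma is standard.

**Lemma 2.** *Suppose that $V(C)$ is finite, and let $N$ be the dimension of the space of polynomial functions of degree at most $k$ on $C$. There is a distribution $\mu$ on at most $N$ points of $C$ with*
$$\int\Pi(z,p)\,d\mu(p)\le V(C)\qquad\text{for all }z\in\mathcal P .$$
*If $\xi$ attains $V(C)$, then equality holds for $\xi$-almost every $z$.*

*Proof.* The vectors of moments of degree at most $k$ of distributions on $C$ form a compact convex set of dimension at most $N-1$. Expected payments are affine in this vector. The minimax theorem [6] gives $\mu$, and Carathéodory's theorem bounds its support. If $\xi$ attains $V(C)$, then $\int\Pi(\xi,p)\,d\mu\ge V(C)$, which forces equality. □

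We call such a $\mu$ *least favorable* for $C$.

## 3 The Optimal Constant

We begin with *Brier contracts*: those in which $\Pi(z,p)$ is a positive multiple of $2\langle z,p\rangle-|z|^2$ plus an affine function of $p$ alone. They include the screening contracts of [2] built from the Brier score.

**Observation 3.** *On every closed class, every Brier contract is $\sqrt2\,\epsilon$-proper. This constant is optimal for Brier contracts.*

*Proof.* Optimal reports exist by compactness. Let $\mu$ be least favorable for $C_q$, with mean $m$, and put $t=|m-q|$. By Lemma 2, an optimal report $z$ is almost surely a point of $\mathcal P$ nearest to $m$. Hence
$$|z-m|^2\le\int|p-m|^2d\mu=\int|p-q|^2d\mu-t^2\le\epsilon^2-t^2 ,$$
and $|z-q|\le t+\sqrt{\epsilon^2-t^2}\le\sqrt2\,\epsilon$.

For tightness, take a circle of radius $\epsilon/\sqrt2$ centered at the uniform distribution, and move the origin there. Up to a constant, the Brier score pays $2\langle z,p\rangle$. Each $C_q$ contains two antipodal points, so $V(C_q)\le0$. A fair coin between $q$ and $-q$ is therefore optimal. □

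The next theorem applies to all contracts.

**Theorem 4.** *Let $|\Omega|=3$ and $\epsilon\le1/8$. For every $k\ge1$ and $c<1$ there is a closed class $\mathcal P$ on which no $k$-sample contract is $c\epsilon$-proper. The class has no isolated points, it carries a prior whose mean is farther than $\epsilon$ from it, and the $\epsilon$-sphere around each signal meets its relative interior.*

*Proof.* Put $N=\binom{k+2}2$, and choose $m>4(N+1)$ with $\cos(\pi(N+1)/m)>c$. Consider a planar ring
$$A=\{p:\rho_1\le|p|\le\rho_2\},\qquad \epsilon/2<\rho_1<\rho_2<0.7\epsilon .$$
Let $q_1,\dots,q_m$ be equally spaced on its inner circle, and put $D_j=A\setminus B(q_j)$. As $\rho_2\downarrow\epsilon/2$, the set $D_j$ is confined to an arbitrarily small neighborhood of $-q_j$. Fix the radii so that the $D_j$ are pairwise disjoint.

Let $\mathcal P$ consist of two copies of $A$, with centers $4\epsilon$ apart and symmetric about the uniform distribution. They fit in the simplex, whose inradius is $1/\sqrt6$. The mean of the uniform prior is farther than $\epsilon$ from both rings. Each ring has connected interior, and this interior contains points both nearer and farther than $\epsilon$ from any signal in the ring. This proves the listed properties.

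Suppose that a $k$-sample contract is $c\epsilon$-proper. Identify one ring with $A$. The other is farther than $\epsilon$ from it, so $C_{q_j}=A\setminus D_j$. The value $v=V(A)\le V(C_{q_1})$ is finite. Let $\mu$ be least favorable for $A$, and call $j$ *good* if $\mu(D_j)=0$. At most $N$ indices are not good. For good $j$, the mixture $\mu$ is supported on $C_{q_j}$, so $V(C_{q_j})=v$.

Take $N+1$ good indices and an optimal $\xi_j$ for each. The polynomials $g_j=\Pi(\xi_j,\cdot)-v$ are nonnegative on $A\setminus D_j$, and they are linearly dependent. Thus
$$\sum_{j\in I}\alpha_jg_j=\sum_{j\in J}\alpha_jg_j$$
for disjoint sets $I,J$ and positive coefficients with $\sum_{j\in I}\alpha_j=1$. A point of $A$ lies in at most one $D_j$, so at that point one of the two sides has no negative term. Hence $\xi=\sum_{j\in I}\alpha_j\xi_j$ pays at least $v$ throughout $A$, and it is optimal for every good signal.

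Some report $z$ is therefore within $c\epsilon$ of all good signals, and necessarily $z\in A$. But some good signal is within angle $2\pi(N+1)/m$ of $-z$. Its distance from $z$ is at least $2\rho_1\cos(\pi(N+1)/m)>c\epsilon$, a contradiction. □

We now match this bound with a single sample.

**Theorem 5.** *Suppose that $\mathcal P$ is closed and has no isolated points, and let $\eta>0$. There is an $(\epsilon+\eta)$-proper one-sample contract.*

*If $\bar p\in\operatorname{conv}\mathcal P$ is farther than $\epsilon$ from $\mathcal P$, the contract can be chosen to screen without a prior and under every prior with mean $\bar p$.*

The contract makes Bob's payment grow rapidly across a nested family of convex sets, each the hull of the part of the class inside a ball. We first describe this family. If no $\bar p$ is given, choose any point of $\mathbb R^\Omega$ farther than $\epsilon$ from $\mathcal P$.

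Put $\mathcal P'=\mathcal P\cup\{\bar p\}$ and $S=\operatorname{conv}\mathcal P'$. By Fact 12 in the appendix, we can choose a center $o$ near $\bar p$ such that $\rho(p)=|p-o|$ has two properties. First, $\bar p$ minimizes $\rho$ on $\mathcal P'$. Second, distinct local minimizers of $\rho$ on $\mathcal P$ have distinct values. For $x\in S$ define
$$S(t)=\operatorname{conv}\{p\in\mathcal P':\rho(p)\le t\},\qquad \tau(x)=\min\{t:x\in S(t)\}.$$
The minimum exists by compactness. Let $Q(x)$ be the set of signals $q$ such that

1. $\rho\ge\tau(x)$ on $\mathcal P\cap B^\circ(q)$, and
2. $x\in\operatorname{conv}\{p\in C_q:\rho(p)\ge\tau(x)\}$.

These will be the limiting pools of our contracts.

**Lemma 6.** *For every $x\in S$, some $y\in\mathcal P$ lies within $\epsilon$ of all signals in $Q(x)$.*

*Proof.* We may assume that $Q(x)$ is nonempty. Put $\tau=\tau(x)$, and write $x$ as a convex combination, with positive weights, of points $v_i\in\mathcal P'$ with $\rho(v_i)\le\tau$. At most one point of $\mathcal P$ is a local minimizer of $\rho$ with value $\tau$. If such a point is among the $v_i$, let $y$ be that point. Otherwise let $y=v_1$.

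Fix $q\in Q(x)$, and note that $\bar p\notin B(q)$. Suppose that some $v_i$ lies in $B^\circ(q)$. Then $v_i\in\mathcal P$, and by condition 1 it is a local minimizer with value $\tau$. So $y=v_i\in B(q)$.

Suppose instead that no $v_i$ lies in $B^\circ(q)$. The function
$$\ell(p)=\big(\rho(p)^2-\tau^2\big)+\big(\epsilon^2-|p-q|^2\big)$$
is affine, because the quadratic terms cancel. Condition 2 gives $\ell(x)\ge0$. At each $v_i$ both brackets are nonpositive, so both must vanish. In particular $|y-q|=\epsilon$.

In both cases $y\in B(q)$. Hence $y\ne\bar p$, and $y\in\mathcal P$. □

*Proof of Theorem 5.* For each $n$ we build a finite menu of affine payment functions. We then show that for large $n$ the menu items can be named by suitable reports.

*The menu.* Let $D=\operatorname{diam}S$. Put $t_j=\rho(\bar p)+j/n$ for $j=0,\dots,J$, where $t_J\ge\max_{\mathcal P}\rho$. Define
$$M_j=n\Big(1+D^2+D\sum_{i<j}M_i\Big),\qquad G_n(x)=|x-\bar p|^2+\sum_{j=0}^JM_j\operatorname{dist}(x,S(t_j)).$$
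This is a finite convex function on $\mathbb R^\Omega$, and $G_n(\bar p)=0$. For $x\in S$, let $f_x$ be an affine function supporting $G_n$ at $x$. The quadratic term gives
$$G_n(p)-f_x(p)\ge|p-x|^2. \tag{1}$$
By compactness there is a finite $X_n\subseteq S$ such that $F_n=\max_{x\in X_n}f_x$ satisfies $F_n\ge G_n-1/n^2$ on $S$. The menu is $\{f_x:x\in X_n\}$.

Say that $q$ *uses* $x$ if some optimal mixture of menu items for $q$ gives $f_x$ positive weight. Suppose that it does, and let $m$ be the mean of a least favorable mixture for $C_q$. Lemma 2, applied to the menu, gives
$$f_x(m)=F_n(m)=V(C_q)\le F_n(p)\qquad\text{for all }p\in C_q. \tag{2}$$
Let $s=\min_{C_q}\rho$, attained at $p$, and let $j$ be the first index with $t_j\ge s$. Then $p\in S(t_i)$ for all $i\ge j$, so
$$G_n(m)\le G_n(p)+1\le M_j/n .$$
Together with (1) and $t_j\le s+1/n$, this yields
$$|x-m|\le1/n,\qquad \operatorname{dist}\big(m,S(s+1/n)\big)\le1/n. \tag{3}$$

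*The pools.* We claim that for all large $n$, each $x\in X_n$ has a point $y_x\in\mathcal P$ within $\epsilon+\eta/2$ of every signal that uses $x$.

If not, there are counterexamples $x_n\in X_n$ along a subsequence, and we may assume that $x_n\to x$. Let $y$ be the point that Lemma 6 gives for $x$. Choose $q_n$ using $x_n$ with $|q_n-y|>\epsilon+\eta/2$. Let $\mu_n$ be least favorable for $C_{q_n}$, and put $s_n=\min_{C_{q_n}}\rho$. Passing to a further subsequence, $q_n\to q$, $s_n\to s$, and $\mu_n\to\mu$ weakly.

By (3), $\mu$ has mean $x$, and $x\in S(t)$ for every $t>s$. Thus $\tau(x)\le s$. Each point of $\mathcal P\cap B^\circ(q)$ eventually belongs to $C_{q_n}$, so it has $\rho\ge s$. Moreover, $\mu$ is supported on $\{p\in C_q:\rho(p)\ge s\}$. Hence $q\in Q(x)$, which contradicts $|q-y|\ge\epsilon+\eta/2$. This proves the claim.

*The contract.* Fix a large $n$. Since $\mathcal P$ has no isolated points, we can choose distinct reports $z_x\in\mathcal P$, for $x\in X_n$, with $|z_x-y_x|\le\eta/2$. Set $\Pi(z_x,\cdot)=f_x$. Every other report pays a negative constant below all payments in the menu, and so is never used. Optimal reports exist because the menu is finite. By the claim, the contract is $(\epsilon+\eta)$-proper.

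Finally, suppose that $\bar p\in\operatorname{conv}\mathcal P$. Every report has $\Pi(z,\bar p)\le G_n(\bar p)=0$, so an uninformed expert gets at most zero, with or without the prior. In (2) we have $m\in B(q)$, and therefore
$$V(C_q)\ge\big(\operatorname{dist}(\bar p,\mathcal P)-\epsilon\big)^2-1/n^2 .$$
This is positive for large $n$. □

**Remark 7.** The absence of isolated points is used only to give distinct names to the menu items. The theorem therefore holds for every closed class if Bob may attach a message from a finite set to his report. Without such messages, we do not know the optimal constant for arbitrary closed classes; it lies in $[1,\sqrt2]$. Unlike a Brier contract, our contract depends on $\epsilon$ and need not be continuous in the report.

## 4 Exact Truthfulness

### 4.1 Convex classes

With one sample on a convex class, one ball of signals must be pooled, and nothing more.

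**Theorem 8.** *Suppose that $\mathcal P$ is closed and convex. An $r$-proper one-sample contract exists if and only if, for some $x\in\mathcal P$, the set $C_x$ is contained in a closed ball of radius $r$.*

*Proof.* Given an $r$-proper contract, let $x\in\mathcal P$ be the mean of a least favorable mixture for $\mathcal P$. Then $\Pi(z,x)\le V(\mathcal P)$ for all $z$. Every $q\in C_x$ has $x\in C_q$, so $V(C_q)=V(\mathcal P)$.

Let $\xi$ be optimal for the signal $x$. The affine function $\Pi(\xi,\cdot)$ attains its minimum over $C_x$ at $x$. By convexity, this local minimum is a global minimum over $\mathcal P$. So $\xi$ is optimal for every $q\in C_x$, and any point in its support is within $r$ of all of $C_x$.

Conversely, let $y$ be the center of the smallest ball containing $C_x$. It belongs to $C_x$ by convexity. Let $\pi(z)$ be the point of $B(z)$ nearest to $x$. It lies on the segment $[x,z]\subseteq\mathcal P$. The map $\pi$ equals $x$ exactly on $C_x$ and is injective elsewhere. Put
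$$\Pi(z,p)=|p-x|^2-|p-\pi(z)|^2\qquad\text{for }z=y\text{ and for }z\notin C_x,$$
which is affine in $p$, and pay $-1$ for all other reports.

Against the distribution $\pi(q)\in C_q$, the unique best report is $q$ if $q\notin C_x$, and $y$ otherwise. It earns $|\pi(q)-x|^2$. By the projection inequality, it earns at least this much throughout $B(q)$. It is therefore the unique optimal report. □

If $\operatorname{diam}\mathcal P>4\epsilon$, every $C_x$ contains a segment of length $\epsilon$, so $r\ge\epsilon/2$. A second sample removes this loss.

**Theorem 9.** *Suppose that $\mathcal P$ is closed and convex, with $\operatorname{diam}\mathcal P>4\epsilon$. There is a continuous, strictly proper two-sample contract. It screens without a prior, and under every prior with $\mathbb E|p-\bar p|^2\ge3\epsilon\operatorname{diam}\mathcal P$.*

*Proof.* Move the origin to the midpoint of a diameter, with endpoints $\pm a$, so that $|a|>2\epsilon$. Choose $s\in(\epsilon,3\epsilon/2]$ with $s+\epsilon\le|a|$, and put $\theta=1-\epsilon/s\in(0,1/3]$. Define the Huber function
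$$H(z)=\begin{cases}(\epsilon/s)|z|^2,&|z|\le s,\\ 2\epsilon|z|-\epsilon s,&|z|\ge s.\end{cases}$$
With $e_\omega$ denoting the point mass at $\omega$, pay $H(z)+2\epsilon^2-\langle e_{\omega_1}-z,e_{\omega_2}-z\rangle$. Then
$$\Pi(z,p)=H(z)+2\epsilon^2-|p-z|^2 .$$
The function $\Phi(z)=|z|^2-H(z)$ has gradient $2m(z)$, where $m(z)=\theta z$ for $|z|\le s$ and $m(z)=(1-\epsilon/|z|)z$ otherwise. It is strictly convex, since its radial derivative increases strictly from zero.

We claim that $m(q)$ is the mean of a distribution $\mu_q$ on points of $\mathcal P$ at distance exactly $\epsilon$ from $q$. If $|q|\ge s$, then $m(q)$ is itself such a point.

If $|q|<s$, then $m(q)=\theta q$ lies in $B^\circ(q)$, while $\pm a$ do not. Choose the sign of $a$ so that $\langle a,q\rangle\le0$. Then $b=(q+a)/2\in\mathcal P$ also lies outside $B^\circ(q)$, and
$$\theta q=2\theta\,b+\theta(-a)+(1-3\theta)\,\frac{a+(-a)}2 .$$
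So $m(q)$ is a convex combination of points of $\mathcal P$ outside $B^\circ(q)$. Move each of them toward $m(q)$ until it reaches the sphere. Their displacements from $m(q)$ are multiplied by positive factors, so $m(q)$ stays in their convex hull. This proves the claim.

Against $\mu_q$, a report $z$ earns $2\langle z,m(q)\rangle-\Phi(z)$ plus a term independent of $z$. This is uniquely maximized at $z=q$, where the payment is $H(q)+\epsilon^2$. The report $q$ earns at least that much throughout $C_q$. Hence the contract is strictly proper, and $V(C_q)\ge\epsilon^2$.

Now consider a prior with mean $\bar p$ and variance $\sigma^2=\mathbb E|p-\bar p|^2$. Since $H(z)\le2\epsilon|z|$, a report $z$ earns at most
$$2\epsilon|z|+2\epsilon^2-|z-\bar p|^2-\sigma^2\le2\epsilon|\bar p|+3\epsilon^2-\sigma^2 .$$
This is negative when $\sigma^2\ge3\epsilon\operatorname{diam}\mathcal P$. It is also negative for the uniform prior on $\pm a$, which gives $V(\mathcal P)<0$. □

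### 4.2 Beyond convexity

With more samples, it is enough that the boundary of each ball $B(q)$ pass through the interior of the class.

**Theorem 10.** *Suppose that $\mathcal P$ is closed and its affine hull has dimension $d\ge2$. Let $U$ be its interior in that hull, and suppose that every $q\in\mathcal P$ is at distance exactly $\epsilon$ from some point of $U$. Then, for some finite $k$, there is a continuous, strictly proper $k$-sample contract that screens without a prior.*

*Proof.* We place small disjoint balls in $\mathcal P$, and make the adversary spread its mass as close to their centers as it can. When a center lies just outside $B(q)$, the adversary's choice reveals $q$.

*Anchors.* Identify the affine hull isometrically with $\mathbb R^d$. For $h>0$, call $a\in3h\mathbb Z^d$ an *anchor* if the closed ball $E_a$ of radius $h$ around it lies in $\mathcal P$. These balls are disjoint. Let $p_a(q)$ be the point of $B(q)$ nearest to $a$, and put $g_a(q)=|a-p_a(q)|$.

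Each set $U\cap B^\circ(q_0)$ contains a closed ball, which stays inside $B^\circ(q)$ for $q$ near $q_0$. By compactness, there are constants $c_1,c_2>0$ such that, for all small $h$, every $B(q)$ contains at least $c_1h^{-d}$ anchors, out of a total of $M\le c_2h^{-d}$. Put $\kappa=\sqrt{c_1/c_2}$. We claim that for all small $h$,
$$\text{every signal }q\text{ has an anchor }a\text{ with }0<g_a(q)<\kappa h. \tag{4}$$

Fix $q_0$. Since $d\ge2$, we can choose $p\in U$ on its sphere so that the normal $u=(p-q_0)/\epsilon$ has two coordinates with irrational ratio. Then some $b\in\mathbb Z^d$ satisfies $0<\langle b,u\rangle<\kappa/3$. For a small $s>0$ and all $(p',q)$ near $(p,q_0)$, the following hold:

- The segment $\{p'+tb:|t|\le s\}$ lies in a fixed compact subset of $U$.
- The function $t\mapsto|p'+tb-q|$ has derivative in $(0,\kappa/3)$ on $[-s,s]$.
- This function is below $\epsilon$ at $-s/2$ and above $\epsilon$ at $s/2$.

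For small $h$, take $p'\in3h\mathbb Z^d$. The points of the segment with $t\in3h\mathbb Z$ are anchors, and their distances from $q$ increase in steps smaller than $\kappa h$. The first one outside $B(q)$ satisfies (4). Finitely many neighborhoods of signals $q_0$ cover $\mathcal P$, which proves the claim. Fix such an $h$.

*The adversary.* Put $T=c_1h^{2-d}$. Define $\lambda(q)$ and a probability vector $w(q)$ on the anchors by
$$w_a(q)=\frac{\max\{\lambda(q)-g_a(q)^2,\,0\}}T,\qquad \sum_aw_a(q)=1 .$$
Both are continuous in $q$. The anchor counts give $\kappa^2h^2\le\lambda(q)\le h^2$. Thus the anchor in (4) has positive weight, and every anchor of positive weight has $p_a(q)\in E_a\cap C_q$. Let $\mu_q$ put mass $w_a(q)$ on $p_a(q)$, and set
$$v(q)=\lambda(q)-\tfrac T2|w(q)|^2=\sum_aw_a(q)g_a(q)^2+\tfrac T2|w(q)|^2 .$$

*The contract.* For a report $z$, put $\alpha_a=g_a(z)/\epsilon$. Since $p_a(z)=(a+\alpha_az)/(1+\alpha_a)$, expanding squares gives
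$$|p-a|^2-g_a(z)^2=\alpha_a\big(\epsilon^2-|p-z|^2\big)+(1+\alpha_a)|p-p_a(z)|^2. \tag{5}$$
Apply Lemma 13 of the appendix to the balls $E_a$, with $y_a$ the point of $E_a$ nearest to $p_a(z)$, and put $W_z=\sum_a\alpha_a\chi_a$. This is a nonnegative polynomial. It is continuous in $z$, and its degree is bounded independently of $z$. We have $|p-y_a|\le|p-p_a(z)|$ on $E_a$, and the $\alpha_a$ are bounded. So a small enough $\delta$ in the lemma ensures
$$|W_z(p)-\alpha_a|\le\tfrac14|p-p_a(z)|^2\qquad\text{for }p\in E_a .$$
Define
$$\Pi(z,p)=v(z)+\big(\epsilon^2-|p-z|^2\big)W_z(p).$$
The truthful report earns at least $v(q)$ throughout $C_q$.

*Strict properness.* Distances in the simplex are at most $\sqrt2$, so $|\epsilon^2-|p-z|^2|\le2$. Also $-g_a(z)^2\le Tw_a(z)-\lambda(z)$. With (5), these give, for $p\in E_a$,
$$\Pi(z,p)\le|p-a|^2+Tw_a(z)-\tfrac T2|w(z)|^2-\tfrac12|p-p_a(z)|^2. \tag{6}$$
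Average (6) over $\mu_q$, and use $2\langle w(q),w(z)\rangle-|w(z)|^2\le|w(q)|^2$. We obtain
$$\int\Pi(z,p)\,d\mu_q\le v(q)-\tfrac12\sum_aw_a(q)\,|p_a(q)-p_a(z)|^2 .$$
If the sum vanishes, the anchor in (4) has $p_a(z)=p_a(q)=y$ for some $y\ne a$. Both $z$ and $q$ then equal $y+\epsilon(y-a)/|y-a|$. So every $z\ne q$ earns less than $v(q)$ against $\mu_q$, and the contract is strictly proper.

*Screening.* Average (6) over the uniform distribution on the $M$ anchors, and use $|w(z)|^2\ge1/M$. This gives $V(\mathcal P)\le T/(2M)$. By (4), $v(q)>T/(2M)$ for every $q$, and the gap is uniform because $v$ is continuous. Subtracting $T/(2M)$ from all payments completes the proof. □

Define the *radius* of the class as $R=\min_{q\in\mathcal P}\max_{p\in\mathcal P}|p-q|$.

**Corollary 11.** *Let $\mathcal P$ be the closure of a connected, relatively open subset of an affine space of dimension at least two. If $\epsilon<R$, some contract with finitely many samples is strictly proper and screens without a prior. If $\epsilon>R$, no contract with any number of samples has either property.*

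*Proof.* If $\epsilon<R$, the open set contains points both nearer and farther than $\epsilon$ from each signal. By connectedness it meets each sphere, and Theorem 10 applies. If $\epsilon>R$, several signals have $C_q=\mathcal P$. They have the same optimal reports, and the same value as an uninformed expert. □

The number of samples in Theorem 10 depends on $\mathcal P$ and $\epsilon$, and Theorem 4 shows that it is unbounded already for three outcomes. We do not know whether two samples suffice on convex classes for every $\epsilon<R$.

## References

[1] Aurenhammer, F. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing 16* (1987).

[2] Babaioff, M., Blumrosen, L., Lambert, N. S., and Reingold, O. Only valuable experts can be valued. In *ACM Conference on Electronic Commerce* (2011).

[3] Barreras, J., and Riascos, A. Screening of informed and uninformed experts. arXiv:1912.06244 (2019).

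[4] Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. Multi-observation elicitation. In *Conference on Learning Theory* (2017).

[5] Chambers, C. P. Proper scoring rules for general decision models. *Games and Economic Behavior 63* (2008).

[6] Fan, K. Minimax theorems. *Proceedings of the National Academy of Sciences 39* (1953).

[7] Frongillo, R., Chen, Y., and Kash, I. Elicitation for aggregation. In *AAAI Conference on Artificial Intelligence* (2015).

[8] Fröhlich, C., and Williamson, R. C. Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001 (2024).

[9] Grünwald, P. D., and Dawid, A. P. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics 32* (2004).

[10] Huber, P. J. Robust estimation of a location parameter. *Annals of Mathematical Statistics 35* (1964).

[11] Olszewski, W., and Sandroni, A. Contracts and uncertainty. *Theoretical Economics 2* (2007).

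[12] Savage, L. J. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association 66* (1971).

[13] Seidenfeld, T., Schervish, M. J., and Kadane, J. B. Forecasting with imprecise probabilities. *International Journal of Approximate Reasoning 53* (2012).

[14] Singh, A., Chau, S. L., and Muandet, K. Truthful elicitation of imprecise forecasts. arXiv:2503.16395 (2025).

## A Additional Lemmas and Proofs

**Fact 12.** *For almost every $o\in\mathbb R^\Omega$, distinct local minimizers of $|p-o|$ on $\mathcal P$ have distinct values.*

*Proof.* For a nonempty compact set $K$, the function $o\mapsto\max_{p\in K}(2\langle o,p\rangle-|p|^2)$ is convex, and hence differentiable almost everywhere. Every point $p\in K$ nearest to $o$ gives the subgradient $2p$. So the nearest point is unique for almost every $o$.

Apply this to the countably many nonempty sets $\mathcal P\cap(E\cup E')$, where $E,E'$ are closed balls with rational centers and radii. Two local minimizers with the same value would both be nearest points of one such set. □

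**Lemma 13.** *Let $E_1,\dots,E_M$ be disjoint closed balls in $\mathbb R^d$, and let $\delta>0$. For every choice of points $y_j\in E_j$ there are nonnegative polynomials $\chi_1,\dots,\chi_M$ with*
$$|\chi_i(p)-\mathbf 1_{i=j}|\le\delta|p-y_j|^2\qquad\text{for all }i,j\text{ and }p\in E_j .$$
*They depend continuously on the points $y_j$, and their degrees are bounded independently of those points.*

*Proof.* The polynomials
$$L_j(p)=\prod_{l\ne j}\frac{|p-y_l|^2}{|y_j-y_l|^2}$$
satisfy $L_j(y_l)=\mathbf 1_{j=l}$. Since the balls are disjoint, the gradients of the $L_j$ on the balls are bounded by a constant $\Lambda$ independent of the points.

Let $\beta>0$. By the $C^1$ form of the Weierstrass theorem, there are polynomials $\psi_i$ with $|\psi_i-\mathbf 1_{i=j}|\le\beta$ and $|\nabla\psi_i|\le\beta$ on each $E_j$. Put
$$\varphi_i=\psi_i+\sum_j\big(\mathbf 1_{i=j}-\psi_i(y_j)\big)L_j,\qquad \chi_i=\big(1-(1-\varphi_i)^2\big)^2 .$$
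On $E_j$, the error $e=\varphi_i-\mathbf 1_{i=j}$ vanishes at $y_j$, so $|e(p)|\le\beta(1+M\Lambda)|p-y_j|$. There $\chi_i$ equals $e^2(2-e)^2$ if $i\ne j$, and $(1-e^2)^2$ if $i=j$. Hence $|\chi_i-\mathbf 1_{i=j}|\le9e^2$ whenever $|e|\le1$. Taking $\beta$ small proves the lemma. □
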